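# The Length of Optimal Teaching for a Best-Response Teammate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a teacher who plays a repeated common-payoff game with a learner that best-responds to the teacher's last $m$ actions. The teacher wants to lead the team to its best joint action at the least total loss. Stone, Kaminka and Rosenschein (2009) conjectured that, with $n$ actions per player, an optimal teaching sequence never needs more than $(n-1)m+1$ rounds. We disprove the conjecture and determine the true growth. The worst-case length is $\Theta(n^m)$ for every fixed $m\ge2$, and it is $n^{\Theta(m)}$ uniformly over $n\ge600$ and $m\ge2$. In particular, it is exponential in the memory even when the number of actions is fixed. We also show that computing the optimal loss, previously known to be NP-hard, is PSPACE-complete and equally hard to approximate. All results extend to $\epsilon$-greedy learners.

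## 1 Introduction

An agent that cannot communicate with an adaptive teammate can still teach it, because its own actions determine which of the teammate's actions look rewarding. Stone, Kaminka and Rosenschein (2009) formalized this as one of the first models of *ad hoc teamwork*; see also Stone et al. (2013). The teacher can always repeat its half of the best joint action until the learner follows, but the miscoordination may be expensive. It is often cheaper to guide the learner through intermediate behaviors.

How long can the cheapest route be? For memory $m=1$ the answer is $n$. For larger memory, Stone et al. constructed games that need $(n-1)m+1$ rounds and conjectured that this is the maximum. They also proved that optimal teaching is NP-hard. If the conjecture held, optimal plans would be short and the decision problem would lie in NP.

Our approach has a parallel in the work of Zhang, Bharti, Ma, Singla and Zhu (2021) on teaching Q-learners. They treat teaching as *navigation*: the teacher installs temporary behaviors only to bring the learner to the place where the next lesson is possible. Their lower bound uses a "peacock" MDP. Every lesson requires a new trip along a narrow neck, and a wrong step leads to an absorbing state.

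A matrix game has no states, so we build our neck inside the learner's memory. Each trip along it advances a counter by one, and teaching ends when the counter overflows. Our contributions are:

1. We give a general way to force an optimal teacher along a prescribed walk.
2. We determine the worst-case length up to a constant factor for each fixed memory. The conjecture fails for every $m\ge2$.
3. We prove an exponential lower bound with a fixed number of actions, although the learner sees only action counts.
4. We settle the computational complexity of optimal teaching.

**Table 1: Optimal teaching in $n\times n$ games with memory $m$.**

| | Fixed $m\ge2$ | Fixed $n\ge600$ | Complexity |
|---|---|---|---|
| Known | $\Omega(n)$ | $\Omega(m)$ | NP-hard |
| Under the conjecture | $\Theta(n)$ | $\Theta(m)$ | NP-complete |
| This paper | $\Theta(n^m)$ | $2^{\Theta(m)}$ | PSPACE-complete |

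## 2 Related Work

**Leading a teammate.** The closest results are those of Stone et al. (2009, 2013), which we have restated for square games in our notation. Agmon and Stone (2012) extend the model to several teammates, and Agmon, Barrett and Stone (2014) to uncertainty about teammates. We know of no earlier counterexample to the conjecture.

**Machine teaching.** With Zhang et al. (2021) we share the navigation viewpoint, and we take the image of a neck from their hard instance. Their neck is part of the environment. Ours has to be enforced by a single matrix, which determines both the learner's behavior and the teacher's loss.

**Playing with learners.** Panageas et al. (2023) prove that fictitious play can converge exponentially slowly in potential games. There both players follow the dynamics, and neither looks for shortcuts. Assos, Dagan and Daskalakis (2024) prove hardness of optimizing against a full-memory best responder in general-sum games.

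**Tools.** Our Lemma 2 is a sliding-window form of the be-the-leader argument (Kalai and Vempala 2005). A related monotonicity underlies Monderer and Shapley (1996). We also use two standard devices from network flows: reduced costs, and the fact that degree imbalances reveal the ends of a walk. The hardness proof starts from a known reconfiguration problem (Ito et al. 2011; Kamiński, Medvedev and Milanič 2012).

## 3 Problem Definitions

**Game.** The teacher chooses rows and the learner chooses columns. The *cost* $c(i,j)\ge0$ is the largest payoff in the matrix minus the payoff at $(i,j)$. Thus some entry has cost zero.

**Learner.** Let $i_t$ be the teacher's action in round $t$. The learner's *window* in round $t$ is $(i_{t-m},\dots,i_{t-1})$. Its oldest entry $i_{t-m}$ is the *outgoing* row. The *score* of column $j$ is
$$S_t(j)=\sum_{s=t-m}^{t-1}c(i_s,j).$$
The learner responds with a column $j_t$ of minimum score, and we write $W_t=S_t(j_t)$. Ties are broken by a fixed function of the window. Our lower bounds hold for every such function.

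**Teacher.** The memory starts filled with a given row $a_0$, so $i_t=a_0$ for $t\le0$. The teacher knows the game and the learner, and chooses $i_1,i_2,\dots$. The cost of this sequence is $\sum_{t\ge0}c(i_t,j_t)$. Its *length* is the least $L$ such that every round $t\ge L$ has cost zero. A sequence of minimum cost is *optimal*.

**Definition 1.** The *teaching length* $\mathrm{TLen}(n,m)$ is the maximum, over $n\times n$ games, of the length of a shortest optimal sequence.

The conjecture says that $\mathrm{TLen}(n,m)=(n-1)m+1$. For lower bounds it suffices to use at most $n$ rows and columns. A game can be padded with duplicate rows and with columns whose entries exceed all others.

## 4 Teaching without a Limit on Actions

We first fix the memory and let the number of actions grow. The tools of this section also drive the harder case in Section 5.

### 4.1 An Upper Bound

**Theorem 1.** *Optimal sequences exist, and $\mathrm{TLen}(n,m)\le n^m$.*

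*Proof.* Repeating a row that contains a zero has finite cost, and every sequence of finite cost has a finite length $L$. Suppose rounds $1\le s<t\le L$ have the same window. Deleting rounds $s,\dots,t-1$ shortens the sequence without raising its cost. So it suffices to consider lengths at most $n^m$, which give finitely many possible costs. ∎

### 4.2 A Neck inside the Learner's Memory

To approach this bound, we must stop the teacher from writing whatever it likes into the window. The next identity supplies our substitute for an absorbing state.

**Lemma 2.** *Let $g_t=S_{t+1}(j_t)-W_{t+1}\ge0$. Then*
$$c(i_t,j_t)=W_{t+1}-W_t+c(i_{t-m},j_t)+g_t .$$

*Proof.* Rearrange $S_{t+1}(j_t)=W_t+c(i_t,j_t)-c(i_{t-m},j_t)$. ∎

The minimum score therefore rises only if the teacher pays for the rise. We will arrange that the learner chooses the goal column only when the minimum score is high. Forgetting an expensive row then hurts the teacher as much as playing one.

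The rows will be the edges of a loopless directed multigraph $(V,E)$, some of which are marked *final*. The *imbalance* of a list $u$ of edges is
$$z(u)=\sum_{(v\to v')\in u}(\mathbf 1_{v'}-\mathbf 1_{v})\in\mathbb Z^V .$$
Call $u$ *balanced* if the positive entries of $z(u)$ sum to at most 1. Every walk is balanced.

Fix a width $\ell\ge2$, a number $w$, and a finite family $\mathcal C$ of cost functions on $E$. The score of a function on a list is its sum over the list. We use three notions for lists of $\ell$ edges.

- A list $u$ is *regular* if it is balanced, has no final edge, and has minimum score $w$, attained by a unique $c_u\in\mathcal C$.
- A *cheap move* from a regular $u$ deletes its first edge $o$ and appends an edge $e$, where $c_u(o)<1/4$, $c_u(e)<1/4$, and the new list is balanced.
- Inductively, a list is *doomed* if it is regular and all its cheap moves lead to doomed lists. The base case is a regular list with no cheap move.

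**Definition 2.** These data, together with a walk $e_1,\dots,e_T$ with $T>\ell$, form a *neck* if the following hold. Here $\delta=1/(100T)$ and $u_t=(e_{t-\ell+1},\dots,e_t)$.

- **(N1)** The only final edge on the walk is $e_T$. None of $e_1,\dots,e_\ell$ enters the walk's first vertex, and no two distinct edges among them leave the same vertex.
- **(N2)** All costs are at least $\delta$. For $\ell\le t<T$, the list $u_t$ is regular and $c_{u_t}(e_{t+1})\le2\delta$. All scores on $u_T$ are at least $w$.
- **(N3)** For $\ell\le t<T$, every cheap move from $u_t$ leads to $u_{t+1}$ or to a doomed list.

**Lemma 3.** *Given a neck, suppose $\ell\le m\le2\ell$ and $m/3\le w\le m-1/2$. Then there is a game with*
$$|E|+3\ \text{ rows}\qquad\text{and}\qquad|\mathcal C|+\tbinom{|V|+1}{2}+5\ \text{ columns}$$
*in which every optimal sequence for memory $m$ has length greater than $T$.*

*Proof sketch.* In the first $m$ rounds the teacher pays an unavoidable fee, after which the minimum score is about $w$. Following the rest of the walk costs at most $1/25$. The goal column always has score about $w$ or more, so any lost score must be bought back. Extra columns make the score drop on unbalanced windows. By Lemma 2, an optimal teacher can therefore make only cheap moves, and (N3) keeps it on the walk. Appendix B gives the full proof.

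**The counter.** Both of our necks run a counter with $k\ge2$ cells in base $q\ge2$. Its alphabet $\Sigma$ contains a symbol $\mathsf{stop}$ and the triples $(d,\chi,\mu)$. Here $d\in\{0,\dots,q-1\}$ is a digit, $\chi$ is a carry bit that can be 1 only if $d=0$, and the bit $\mu$ marks the first cell. Thus $|\Sigma|=2q+3$. Write $\chi(\sigma)$ for the carry bit of $\sigma$, with $\chi(\mathsf{stop})=0$.

For a bit $\gamma$ and a triple $\beta=(d,\chi,\mu)$, put $d'=d+\max(\gamma,\mu)$ and
$$f(\gamma,\beta)=\begin{cases}\mathsf{stop}&\text{if }\gamma=\mu=1,\\ (d'\bmod q,\ \mathbf 1[d'=q],\ \mu)&\text{otherwise.}\end{cases}$$
Set $\sigma_1=(0,0,1)$ and $\sigma_2=\dots=\sigma_k=(0,0,0)$. For $t>k$, set
$$\sigma_t=f(\chi(\sigma_{t-1}),\sigma_{t-k}).$$
Each block of $k$ symbols is the previous block plus one, with the least significant digit first. The first overflow occurs after $q^k$ increments, so $\mathsf{stop}$ first appears at index $k(q^k+1)+1$.

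### 4.3 A Matching Lower Bound

**Theorem 4.** *If $m,q\ge2$ and $n\ge(m+2)(4q+m+7)$, then $\mathrm{TLen}(n,m)>mq^m$. Hence $\mathrm{TLen}(n,m)=\Theta(n^m)$ for every fixed $m\ge2$.*

*Proof.* Use the counter with $k=m$. Let $\ell=m$, $T=m(q^m+1)+1$ and $w=m-1+m\delta$.

The vertices are $\mathbb Z_{m+2}$. For each *clock* $h\in\mathbb Z_{m+2}$ and each $\sigma\in\Sigma$, there is an edge $(h,\sigma)$ from $h-1$ to $h$. It is final if $\sigma=\mathsf{stop}$. The walk is $e_t=(t\bmod(m+2),\sigma_t)$, which satisfies (N1).

There is one cost function for each clock $h$, bit $\gamma$ and symbol $\beta\ne\mathsf{stop}$. It charges an edge $(h',\sigma)$ as follows.

| Clock $h'$ | Cost |
|---|---|
| $h$ | $2\delta$ if $\sigma=f(\gamma,\beta)$, otherwise $1$ |
| $h+1$ | $2m$ |
| $h+2$ | $\delta$ if $\sigma=\beta$, otherwise $1$ |
| $h-1$ | $1+\delta$ if $\chi(\sigma)=\gamma$, otherwise $1+2\delta$ |
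| any other | $1+\delta$ |

To check (N2), put $h=t+1$. The list $u_t$ has clocks $h+2,\dots,h-1$ in this order, so it misses exactly $h$ and $h+1$.

- A function with clock $h$ scores at least $\delta+(m-1)(1+\delta)=w$. Equality holds exactly when $\gamma=\chi(\sigma_t)$ and $\beta=\sigma_{t+1-m}$.
- A function with clock $h-1$ scores at least $2\delta+(m-1)(1+\delta)>w$.
- Any other function charges $2m>w$ for some edge of $u_t$.

For $t<T$ the minimizer charges $2\delta$ for $e_{t+1}$. This proves (N2).

Under $c_{u_t}$, only $e_{t+1}$ and the first edge of $u_t$ cost less than $1/4$. Appending the latter rotates the list. The rotated list is regular with the same minimizer, and its first edge costs more than 1. It has no cheap move, which proves (N3).

Lemma 3 now gives a game with $(m+2)(2q+3)+3$ rows and $(m+2)(4q+4)+\binom{m+3}2+5$ columns. Both numbers are smaller than $(m+2)(4q+m+7)$. Taking $q$ as large as possible and applying Theorem 1 gives the last claim. ∎

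For example, $m=2$ and $q=19$ give a $340\times340$ game that needs more than 722 rounds. The conjectured maximum is 679.

## 5 Teaching subject to a Limit on Actions

In Theorem 4, each position in the window has its own rows, so the learner can recognize the oldest and newest symbols. With a fixed number of actions, positions must share rows. We recover the two ends of the window from its imbalance instead.

**Theorem 5.** *If $m\ge6$, $q\ge2$ and $n\ge150q^2$, then $\mathrm{TLen}(n,m)>7q^{m-2}$.*

*Proof.* Choose $\ell\equiv2\pmod4$ with $m-3\le\ell\le m$, so that $\ell\ge6$. Use the counter with $k=\ell+1$. Put $T=k(q^k+1)$ and $w=\ell(1+\delta)-2$. These values meet the numerical conditions of Lemma 3.

We proceed in three steps. We write the counter as a walk, choose costs that detect the ends of that walk, and show that every deviation is doomed.

**(1) The walk.** The vertices are the pairs in $\mathbb Z_4\times\Sigma$, each consisting of a clock and a symbol. There is one extra vertex $s$, with clock 0 and symbol $\sigma_1$.

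Each pair $(h,\sigma)$ with $\sigma\ne\mathsf{stop}$ has an edge to every pair with clock $h+1$. The only edge at $s$ is $s\to(1,\sigma_2)$. An edge is final if it enters a $\mathsf{stop}$ vertex.

The walk visits $v_0=s$ and then $v_t=(t\bmod4,\sigma_{t+1})$ for $1\le t\le T$. Since $\sigma_2=\dots=\sigma_{\ell+1}$, it satisfies (N1).

**(2) The costs.** Consider vertices $x$ and $y\ne s$, neither carrying $\mathsf{stop}$, whose clocks differ by 2. The *level* of a vertex is its clock minus that of $x$, modulo 4. Let $y^+$ be the level-3 pair with symbol $f(\gamma,\beta)$, where $\gamma$ is the carry bit of $y$ and $\beta$ is the symbol of $x$. Define a potential $\psi$ on vertices:

| Level | Value of $\psi$ |
|---|---|
| 0 | $0$ at $x$; otherwise $1/2$ |
| 1 | $1$ |
| 2 | $2$ at $y$; $3/2$ at the $\mathsf{stop}$ vertex; otherwise $2-\delta$ |
| 3 | $3-\delta$ at $y^+$; otherwise $5/2$ |

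The family $\mathcal C$ consists of the functions
$$c_{x,y}(v\to v')=1+\delta+\psi(v)-\psi(v').$$
No edge leaves a $\mathsf{stop}$ vertex, so all costs are at least $\delta$. The edge $y\to y^+$ costs $2\delta$. The following edges cost at least $1/2$:

- (a) edges leaving a level-0 vertex other than $x$;
- (b) edges entering the level-2 $\mathsf{stop}$ vertex;
- (c) edges from $y$ to a vertex other than $y^+$;
- (d) all edges from level 3 to level 0.

Take any list of $\ell$ edges with imbalance $\mathbf 1_{y'}-\mathbf 1_{x'}$, where the clocks of $x'$ and $y'$ differ by 2. Its score under $c_{x,y}$ is
$$\ell(1+\delta)-\bigl(\psi(y')-\psi(x')\bigr).$$
If $x'$ has level 0, then $\psi(y')-\psi(x')\le2$, with equality exactly when $(x,y)=(x',y')$. If $x'$ has level 1, the difference is at most $2-\delta$. At the other two levels it is negative.

So every score is at least $w$. If the list has no final edge, it is regular with minimizer $c_{x',y'}$. We then call it *anchored at $x'$*.

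The list $u_t$ has imbalance $\mathbf 1_{v_t}-\mathbf 1_{v_{t-\ell}}$. For $t<T$ it is anchored at $v_{t-\ell}$, and its minimizer has $y^+=v_{t+1}$. This proves (N2).

**(3) Deviations.** Fix $\ell\le t<T$. Let $u_t$ begin with $x\to p_1\to p_2\to p_3\to p_4$ and end at $y$. All levels below are relative to $x$, and $v\to v'$ denotes the edge appended by a cheap move.

*First move.* The new imbalance is $\mathbf 1_y+\mathbf 1_{v'}-\mathbf 1_{p_1}-\mathbf 1_v$. Balance requires $v=y$ or $v'=p_1$. If $v=y$, then (c) forces the move to $u_{t+1}$. If $v'=p_1$, then (a) forces $v=x$, and the list has been rotated. The rotated list is anchored at $x$. It remains to show that it is doomed.

*Second move.* This move deletes $p_1\to p_2$. By (d), the new edge does not enter $x$. The entry of the imbalance at $x$ stays negative, so the new imbalance is $\mathbf 1_{y_1}-\mathbf 1_x$ for some $y_1$. Therefore
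$$\mathbf 1_y+\mathbf 1_{p_1}+\mathbf 1_{v'}=\mathbf 1_{y_1}+\mathbf 1_{p_2}+\mathbf 1_v .$$
The vertex $p_1$ must equal $y_1$ or $v$. If $p_1=y_1$, then $v=y$ and $v'=p_2$, which is impossible because both have level 2. So $v=p_1$, and $v'$ and $y_1$ have level 2. By (b), the new edge is not final. The list is still anchored at $x$.

*Third move.* This move deletes $p_2\to p_3$. As before, the new imbalance is $\mathbf 1_{y_2}-\mathbf 1_x$, where
$$\mathbf 1_{y_1}+\mathbf 1_{p_2}+\mathbf 1_{v'}=\mathbf 1_{y_2}+\mathbf 1_{p_3}+\mathbf 1_v .$$
Since $p_3$ has level 3, it must equal $v'$. So the new edge is not final, and $y_2\in\{y_1,p_2\}$ has level 2. The list is again anchored at $x$.

A fourth move would delete $p_3\to p_4$, which is not cheap by (d). Hence the rotated list is doomed, and (N3) holds.

Finally, $|V|=8q+13$, $|E|=4(2q+2)(2q+3)+1$ and $|\mathcal C|=(8q+9)(2q+2)$. Lemma 3 gives $16q^2+40q+28$ rows and $48q^2+142q+114$ columns, both fewer than $150q^2$. The length exceeds $T>7q^{m-2}$. ∎

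**Corollary 6.** *For all $n\ge600$ and $m\ge2$, we have $\mathrm{TLen}(n,m)=n^{\Theta(m)}$, with absolute constants. In particular, $\mathrm{TLen}(600,m)>2^m$.*

*Proof.* Take $q=\lfloor\sqrt{n/150}\rfloor\ge2$. Apply Theorem 5 if $m\ge6$. If $m\le5$, then $(m+2)(4q+m+7)\le150q^2$, so Theorem 4 applies. Theorem 1 gives the upper bound. ∎

## 6 Teaching Lengths of Q-Learners and Best Responders

In the setting of Zhang et al. (2021), a greedy Q-learner can be taught in polynomially many steps when the teacher selects among the possible transitions. Their teacher can protect a finished lesson while it works on the next one. Here every lesson expires after $m$ rounds, and the teacher must keep rewriting what it wants the learner to retain.

The objectives also differ. Our teacher minimizes loss, so it accepts a long detour whenever the individual steps are cheap enough. Such a spread of costs is necessary for long sequences.

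**Proposition 7.** *Suppose exactly one entry has cost zero, and let $\rho$ be the ratio of the largest cost to the smallest positive cost. Then every optimal sequence has length at most $m(m+1)\rho$.*

*Proof.* Repeating the row of the zero entry gives at most $m+1$ costly rounds. So an optimal sequence has at most $(m+1)\rho$ costly rounds. After $m$ consecutive free rounds the window contains only that row, and an optimal sequence never pays again. ∎

This helps explain why the conjecture looks plausible on matrices with small entries.

## 7 Conclusion and Discussions

The cheapest way to teach a best-response teammate can be exponentially long, and finding its cost is PSPACE-complete. We close with three remarks.

1. **Shared interests do not make teaching easy.** The players have identical payoffs, and the teacher has full information.
2. **Small games remain open.** We have not optimized the constant 600, and we do not know the least $n$ for which the conjecture fails.
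3. **The exact exponent remains open in one regime.** For large fixed $n$ and growing $m$, our bounds place the growth factor per unit of memory between $\Omega(\sqrt n)$ and $n$.

## Appendix A: The Computational Complexity of Optimal Teaching

Costs are integers written in binary, $m$ is written in unary, and ties go to the first column.

**Theorem 8.** *Deciding whether the optimal cost is at most a given $B$ is PSPACE-complete. For every polynomial $p$, it is PSPACE-hard to distinguish cost at most $B$ from cost greater than $2^{p(n)}B$.*

We use the following result (Ito et al. 2011; Kamiński et al. 2012). Given a graph and two independent sets of equal size, it is PSPACE-complete to decide whether one can be transformed into the other by exchanging one vertex at a time while preserving independence. Taking complements gives the same statement for vertex covers.

*Proof.* For membership, guess at most $n^m$ rounds of total cost at most $B$, followed by $n^m$ free rounds. A window repeats during the free rounds, so they can be continued forever. Only the window and a few counters need to be stored, and Savitch's theorem applies.

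For hardness, take a graph on $N$ vertices with vertex covers $C$ and $C'$ of size $m$. Let $B=4(m+1)+3m2^N$ and $\Lambda=2^{p(n)}B+1$, where $n$ is the size of the following game after padding. Its rows are $a_0$, a goal row $a^*$, and the vertices.

| Column | $a_0$ | Vertex $v$ | $a^*$ |
|---|---|---|---|
| start | $4$ | $4$ if $v\in C$, otherwise $\Lambda$ | $\Lambda$ |
| navigation | $\Lambda$ | $3$ | $\Lambda$ |
| goal | $\Lambda$ | $2$ if $v\in C'$, otherwise $\Lambda$ | $0$ |
| absorbing, one per graph edge $e$ | $\Lambda$ | $1$ if $v\notin e$, otherwise $\Lambda$ | $\Lambda$ |

Consider a window consisting of vertices. If it is not a cover, the response is an absorbing column. If it is a cover contained in $C'$, the response is the goal column. Otherwise it is the navigation column.

Suppose $C$ can be transformed into $C'$, which takes at most $2^N$ exchanges. The teacher first plays the vertices of $C$. To exchange $v$ for $v'$, it replays the outgoing row until $v$ is outgoing, and then plays $v'$. This takes at most $m$ rounds. On reaching $C'$, it plays $a^*$ forever. The total cost is at most $B$.

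Conversely, suppose a sequence costs less than $\Lambda$. It must reach the goal column, and it cannot play $a^*$ before then. Until $a_0$ has left the window, the response is the start column. So the first window without $a_0$ lies in $C$, and $a_0$ cannot be played again.

Under the absorbing column for $e$, the teacher must avoid $e$, so the next window also fails to cover $e$. Hence every window from the first one without $a_0$ until the goal column is reached is a cover.

Maintain an $m$-element set $D$ containing the window's vertices, starting with $D=C$. When a vertex outside $D$ is played, exchange it for an element of $D$ that is absent from the other $m-1$ entries of the new window. Every such $D$ is a cover. At the end, $D$ and $C'$ contain a common cover, so their remaining elements can be exchanged freely. Thus $C$ can be transformed into $C'$. ∎

## Appendix B: The Neck Game and Proof of Lemma 3

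**The game.** The rows are the edges in $E$, the initial row $a_0$, a goal row $a^*$, and a *pause* row. Pauses fill the $m-\ell$ spare positions of the window. Put
$$W^*=w+(m-\ell)\delta,\qquad \nu=\frac{W^*+\delta/2}{m},\qquad\Lambda=10m .$$
Since $m\le2T$, we have $m\delta\le1/50$ and $m/3\le W^*\le m$.

A *test* $(\varphi,r)$ consists of a function $\varphi$ on the rows other than $a^*$ and an integer $r\ge0$. A window passes it if the sum of $\varphi$ over the window is at most $r$. We use these tests:

- For each $U\subseteq V$ of size 1 or 2, take $\varphi(v\to v')=\mathbf 1[v'\in U]-\mathbf 1[v\in U]$, with $\varphi=0$ on other rows, and $r=1$.
- Take the indicator of the edges, with $r=\ell$.
- Take the indicator of the pause, with $r=m-\ell$.

Call a window without $a^*$ *legal* if it passes every test. Equivalently, its edges form a balanced list, it has at most $\ell$ edges, and it has at most $m-\ell$ pauses.

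With $\kappa_r=\bigl(W^*+(2r+1)/8\bigr)/m>\nu$, the costs are as follows.

| Column | $a_0$ | Edge $e$ | Pause | $a^*$ |
|---|---|---|---|---|
| start | $1/4$ | $2m$ if $e=e_1$, otherwise $\Lambda$ | $\Lambda$ | $\Lambda$ |
| fill | $\nu$ | $\nu$ if $e\in\{e_1,\dots,e_\ell\}$, otherwise $\Lambda$ | $\nu$ | $\Lambda$ |
| test $(\varphi,r)$ | $\kappa_r$ | $\kappa_r-\varphi(e)/4$ | $\kappa_r-\varphi(\text{pause})/4$ | $\Lambda$ |
| $c'\in\mathcal C$ | $\Lambda$ | $c'(e)$ | $\delta$ | $\Lambda$ |
| goal | $\Lambda$ | $\nu-\delta\cdot\mathbf 1[e\text{ final}]$ | $\nu$ | $0$ |

The game has the stated size. Since $\nu>1/3$, it has exactly one zero entry and no negative entry. A test column scores at least $W^*+1/8$ when its test is passed, and at most $W^*-1/8$ when it is failed.

For windows without $a^*$, comparing scores gives four facts.

- **(R1)** The response to $m$ copies of $a_0$ is the start column.
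- **(R2)** Suppose a legal window contains $a_0$ and an edge, and all its edges lie in $\{e_1,\dots,e_\ell\}$. Then the response is the fill column, with score $m\nu$.
- **(R3)** Suppose a legal window has no $a_0$ and its edges form a regular list $u$. Then the response is $c_u$, with score $W^*$.
- **(R4)** The minimum score is below $2m$, because a test column of the first type scores at most $W^*+3/8+m/4$. So the response is not the goal column if the window contains $a_0$, and it is not the start column if the window contains an edge.

**A cheap sequence.** Play $e_1,\dots,e_\ell$, followed by $m-\ell$ pauses. From then on, play a pause when a pause is outgoing, and the next edge of the walk otherwise. The edge $e_T$ is played by round $Tm/\ell\le2T$.

The goal column then scores $W^*-\delta/2$, while every other column scores at least $W^*$. Playing $a^*$ forever is now free. By (R1)–(R3) and (N2), the total cost is at most
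$$\tfrac14+2m+(m-1)\nu+\tfrac1{25}<\Lambda. \tag{1}$$

**Every optimal sequence follows the walk.** Fix an optimal sequence. By (1), it never pays $\Lambda$. Playing $a_0$ in round 1 would cost $1/4$ and leave the window unchanged, so $i_1=e_1$.

Let $\tau$ be the first round in which the response is the goal column. It exists because the cost is finite. The row $a^*$ is not played before $\tau$, and (R4) gives $\tau\ge m+1$. All rounds before $\tau$ have positive cost, so the length is at least $\tau$.

*Step 1: there is little slack.* Sum Lemma 2 over $2\le t<\tau$. By (1), the left side is at most $(m-1)\nu+1/25$. On the right, $W_2=m\nu$ and $W_\tau\ge m\nu-m\delta$.

For $2\le t\le m$ the outgoing row is $a_0$, and the window contains $e_1$. By (R4) the response is not the start column, so $c(i_{t-m},j_t)\ge\nu$. It follows that
$$\sum_{t=2}^{\tau-1}g_t+\sum_{t=m+1}^{\tau-1}c(i_{t-m},j_t)\le\frac1{25}+m\delta\le\frac3{50}<\frac18. \tag{2}$$

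In particular, $a_0$ is not played in rounds $1,\dots,\tau-1$. By (R4) it would have to leave the window before $\tau$, and it would then contribute at least $1/4$ to (2).

*Step 2: the first window is correct.* Let $2\le t\le m$. Suppose the window in round $t$ is legal and its edges are $e_1,\dots,e_h$, as is true for $t=2$.

By (R2) the response is the fill column, so $i_t$ is a pause or one of $e_1,\dots,e_\ell$. The fill column still scores $m\nu$ on the next window. If that window were illegal, then $g_t\ge1/8$, contradicting (2). So it is legal.

If $i_t$ is an edge, legality gives $h<\ell$. By (N1), neither $i_t$ nor $e_h$ enters the walk's first vertex. Balance therefore forces $i_t$ to leave the vertex where $e_h$ ends, and (N1) gives $i_t=e_{h+1}$.

By induction, the window in round $m+1$ consists of the list $u_\ell$ and $m-\ell$ pauses. Rounds $0,\dots,m$ have cost exactly $1/4+2m+(m-1)\nu$.

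*Step 3: all later moves are cheap.* By (1), the rounds after $m$ cost at most $1/25$ in total. Lemma 2 then gives, for $m<t\le\tau$,
$$W_t\ge W_\tau-\tfrac1{25}\ge W^*-\tfrac3{50}>W^*-\tfrac18 .$$
So all these windows are legal, and each has exactly $\ell$ edges and $m-\ell$ pauses. A pause is therefore always replaced by a pause, and an edge by an edge.

Suppose the edge list in a round $m<t\le\tau$ is a regular list $u$. By (R3) the response is $c_u$, so $t<\tau$. Rounds that replace a pause leave the list unchanged, and an edge is replaced within $m$ rounds. The incoming edge costs at most $1/25$. By (2), the outgoing edge costs at most $3/50$. The new list is balanced, so this replacement is a cheap move.

Thus the sequence makes a cheap move from every regular list that it reaches. It cannot reach a doomed list, since it would then eventually reach a regular list with no cheap move. By (N2) and (N3), it passes through $u_\ell,u_{\ell+1},\dots,u_T$. All $T$ edges are played before round $\tau$, so the length is at least $\tau>T$. ∎

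## Appendix C: Generalization to $\epsilon$-Greedy Learners

Stone et al. also allow the learner to choose a uniformly random column with probability $\epsilon<1$. The loss in a round is then measured against the best attainable expected payoff.

**Proposition 9.** *Theorems 1, 4, 5 and 8 and Corollary 6 hold for every fixed $\epsilon\in[0,1)$, taken to be rational in Theorem 8.*

*Proof.* The window depends only on the teacher's actions. The upper bounds therefore apply unchanged to expected losses.

For the lower bounds, each construction leaves room for one more column. After padding, choose this column so that all rows have the same sum and its entries exceed all other entries. It is never a best response.

If $\bar c$ is the common row average, the expected cost of row $i$ against greedy response $j$ is $(1-\epsilon)c(i,j)+\epsilon\bar c$. Its minimum is $\epsilon\bar c$, so the loss is $(1-\epsilon)c(i,j)$. Every sequence's loss is scaled by the same positive factor, which preserves the optimal sequences, their lengths and the hardness gap. ∎
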